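# The Accuracy of Beliefs Needed for Nash Play in Repeated Games

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A SUBJECTIVE $\eta$-EQUILIBRIUM of a discounted repeated game is a vector of strategies in which every player optimizes exactly against a private belief, and every belief forecasts the play with error at most $\eta$. Kalai and Lehrer (1993b), hereafter KL, proved two theorems about such vectors, for finite stage games with perfect monitoring. If $\eta$ is small enough, the entire play is $\varepsilon$-close to that of an $\varepsilon$-Nash equilibrium, and the first $l$ periods are $\varepsilon$-close to those of an exact Nash equilibrium. The first theorem is the link between Bayesian learning and Nash behavior in Kalai and Lehrer (1993a). Both rest on compactness, and neither says how small $\eta$ must be. This paper determines the worst-case answer for each, in the same model.

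For the first theorem, with $n\ge3$ players and payoffs scaled to $[0,1]$, the answer is $\eta$ of order $\varepsilon^2/n$. One can always take $\varepsilon=10\sqrt{n\eta}$, whatever the action sets and discount factors. For every $n\ge3$ and every common discount factor, an example shows that this can be improved by at most a factor depending on the discount factor. With two players one can take $\varepsilon=10\eta$. KL observed that slightly mistaken players may disagree about whether someone has deviated. The square root is the price of this disagreement, and it first appears with the third player.

For the second theorem no computable accuracy suffices. For every discount factor we construct a two-player game in which, for all small $\varepsilon$ and large $l$, the number $1/\eta$ must be at least $B(2^{cl}\log(1/\varepsilon))$. Here $c>0$ is a constant and $B$ is the busy beaver function. Up to the value of $c$, this is the worst that can happen in any game with rational payoffs and discount factors.

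For exact beliefs, the relation between subjective and Nash behavior is treated by KL and by Fudenberg and Levine (1993), and our two-player bound quantifies their argument. Levy (2015) showed that the infinite play of Bayesian learners may remain singular to that of every exact equilibrium. We know of no earlier determination of either rate studied here.

The work closest to our first result is Alon, Gunby, He, Shmaya, and Solan (2022). When an event of probability $q$ occurs, they identify a unilateral deviator with error at most $2\sqrt{(n-1)q}$. A bound of $2\sqrt q$ appears in the preprint *Approximate Equilibria in Multiplayer Blackwell Games* (2027). We borrow from Alon et al. the use of the minimax theorem, the comparison with two simultaneous deviations, and the example of two rare actions. In our problem no rare event is given, since a belief may be slightly wrong after every history. The time to assign blame must therefore be chosen together with the culprit. Our lower bound must also defeat every nearby strategy vector, and not only every way of assigning blame.

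The second result uses a simulation of machines by equilibria. Ummels and Wojtczak (2011) gave one for undiscounted stochastic games with many players. Discounted payoffs are treated as digit expansions by Boker, Henzinger, and Otop (2015), whose problem is linked to equilibrium by Brice, Raskin, and van den Bogaard (2023). Computing with sums and intersections of sets of numbers is an idea of Jeż and Okhotin (2010). A simulation alone does not give the rate. For that we store a program of exponential length in the distribution of $l$ periods of play, in a form that survives a perturbation of size $\varepsilon$.

## 2. THE REPEATED GAME

Player $i$ has a finite action set $\Sigma_i$, a stage payoff $u_i:\Sigma\to[0,1]$, where $\Sigma=\times_j\Sigma_j$, and a discount factor $\lambda_i\in(0,1)$. A history is a finite sequence in $\Sigma$, and it also denotes the set of infinite paths that extend it. A strategy $f_i$ assigns a mixed action to every history. There is no public randomization.

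Let $f_i[h]$ be the product of the probabilities that $f_i$ gives to player $i$'s actions along $h$, and let $f_{-i}[h]=\prod_{j\ne i}f_j[h]$. A strategy vector $f$ induces the measure $\mu_f$ on paths with $\mu_f(h)=f_i[h]f_{-i}[h]$. Its payoff is
$$U_i(f)=\int(1-\lambda_i)\sum_{t\ge1}\lambda_i^{t-1}u_i(z_t)\,d\mu_f(z).$$
It is an *$\varepsilon$-Nash equilibrium* if no player can gain more than $\varepsilon$ by deviating. The next two definitions are those of KL.

DEFINITION 1: A probability measure $\mu$ is *$\varepsilon$-close* to $\nu$ if some event $Q$ has probability above $1-\varepsilon$ under both, and $|\mu(A)-\nu(A)|\le\varepsilon\nu(A)$ for all events $A\subseteq Q$. The vector $g$ *plays $\varepsilon$-like* $f$ if $\mu_g$ is $\varepsilon$-close to $\mu_f$.

DEFINITION 2: The vector $g$ is a *subjective $\eta$-equilibrium* if each player $i$ has a belief $g^i=(g^i_1,\dots,g^i_n)$ such that $g^i_i=g_i$, $g_i$ is a best response to $g^i_{-i}$, and $g$ plays $\eta$-like $g^i$. It is a *subjective equilibrium* if this holds with $\mu_g=\mu_{g^i}$ for all $i$.

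Distances between measures are $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. Logarithms are to base 2.

LEMMA 1: *If $\mu$ is $\varepsilon$-close to $\nu$, then $\|\mu-\nu\|\le2\varepsilon$. If $\|\mu-\nu\|\le\delta$ and $\delta>0$, then $\mu$ is $2\sqrt\delta$-close to $\nu$.*

PROOF: For the first claim, split an event into its parts inside and outside $Q$. For the second we may assume $\delta<1$. Take densities $\mu',\nu'$ with respect to $\mu+\nu$, and let $Q=\{|\mu'-\nu'|\le2\sqrt\delta\,\nu'\}$. Since $\int|\mu'-\nu'|\le2\delta$, we have $\nu(Q^c)\le\sqrt\delta$ and $\mu(Q^c)\le\sqrt\delta+\delta<2\sqrt\delta$. *Q.E.D.*

## 3. DESCRIPTION OF THE MAIN RESULTS

THEOREM 1: *In every $n$-player game of Section 2, every subjective $\eta$-equilibrium plays $\varepsilon$-like an $\varepsilon$-Nash equilibrium, with $\varepsilon=10\sqrt{n\eta}$. If $n=2$, this also holds with $\varepsilon=10\eta$.*

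THEOREM 2: *For every $n\ge3$ and $\lambda\in(0,1)$ there is an $n$-player game with common discount factor $\lambda$ and the following property. For every $\eta>0$ it has a subjective $\eta$-equilibrium that plays $\varepsilon$-like an $\varepsilon$-Nash equilibrium only if*
$$\varepsilon\ge\frac{\lambda(1-\lambda)}{512}\min\{1,\sqrt{n\eta}\}.$$

Thus the exponent $1/2$ cannot be improved even in a single three-player game. As the number of players grows, accuracy $\eta=o(1/n)$ is necessary and sufficient to guarantee that $\varepsilon\to0$ in all games.

Theorem 1 follows from a statement in which only the sum of the players' errors matters.

PROPOSITION 1: *Suppose that $g^i_i=g_i$ is a best response to $g^i_{-i}$ for each $i$. Let $\delta_i=\|\mu_g-\mu_{g^i}\|$, and let $\delta>0$ satisfy $\sum_i\delta_i\le\delta$. Then there is a $7\sqrt\delta$-Nash equilibrium $f$ with $\|\mu_f-\mu_g\|\le2\delta$.*

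The equilibrium follows $g$ until a public rule names a player, and then follows that player's belief. Waiting too long lets a deviator steer the play to histories where his belief is wrong. Stopping too early risks naming someone else. The proof balances these two costs.

The result on exact equilibrium, Theorem 3, is stated in Section 5.

## 4. PROOFS OF THE MAIN RESULTS

PROOF OF PROPOSITION 1: Choose $T$ with $\lambda_i^T\le\delta$ for all $i$. A *rule* is a pair $(Z,b)$. Here $Z$ is a set of histories of length at most $T$ that contains exactly one prefix of every path. The function $b:Z\to\{0,1,\dots,n\}$ gives a verdict, and the verdict $0$ is allowed only at length $T$. Write $h\prec Z$ if $h$ is a proper prefix of a member of $Z$.

*Step 1: The cost of a rule.* Let $D_i(h)=(g_{-i}[h]-g^i_{-i}[h])^+$. For $a\in\Sigma$, the number $D_i(ha)$ does not depend on $a_i$. Put
$$\Delta_i(h)=\sum_{a_{-i}}D_i(ha)-D_i(h).$$
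This is nonnegative because the positive part is subadditive. Since $D_i$ vanishes at the empty history, telescoping gives, for every strategy $k_i$,
$$\sum_{h\in Z}k_i[h]D_i(h)=\sum_{h\prec Z}k_i[h]\Delta_i(h).\tag{1}$$
Taking $k_i=g_i$ and $Z=\Sigma^T$, we get
$$\sum_{h\prec\Sigma^T}g_i[h]\Delta_i(h)=\sum_{h\in\Sigma^T}\big(\mu_g(h)-\mu_{g^i}(h)\big)^+\le\delta_i.\tag{2}$$
Define the *cost* of the rule against $(i,k_i)$ to be
$$\sum_{h\prec Z}k_i[h]\Delta_i(h)\;+\sum_{h\in Z:\ b(h)\notin\{0,i\}}k_i[h]g_{-i}[h].\tag{3}$$

*Step 2: A random rule of cost at most $2\sqrt\delta$.* Consider the finite zero-sum game in which one side picks a rule and the other picks a player and a pure $T$-period strategy for him. By Kuhn's (1953) theorem, a mixed strategy of the second side amounts to probabilities $p_1,\dots,p_n$ and behavior strategies $k_1,\dots,k_n$.

Answer it as follows. Stop at the first $h$ at which $\sqrt\delta\,p_jk_j[h]>g_j[h]$ for some $j$, and name such a $j$. If this has not happened by length $T$, give verdict $0$.

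For $h\prec Z$ we have $p_ik_i[h]\le g_i[h]/\sqrt\delta$. By (2), the first sum in (3) therefore has $p$-average at most $\sum_i\delta_i/\sqrt\delta\le\sqrt\delta$. If $b(h)=j\notin\{0,i\}$, then
$$p_ik_i[h]g_{-i}[h]\le\sqrt\delta\,p_ip_j\,\mu_{(k_i,k_j,g_{-ij})}(h).$$
The members of $Z$ are disjoint events, so the second sum has $p$-average at most $\sqrt\delta\sum_{i\ne j}p_ip_j\le\sqrt\delta$. By the minimax theorem, some random rule has expected cost at most $2\sqrt\delta$ against every $(i,k_i)$.

*Step 3: A deterministic rule.* Let $s_j(h)$ be the probability that the random rule gives verdict $j$ at $h$ or at a prefix of $h$, and let $s=\sum_{j\ge1}s_j$. Define $(Z^*,b^*)$ by stopping at the first $h$ with $s(h)\ge2/3$ and naming a player who maximizes $s_j(h)$. If this has not happened by length $T$, give verdict $0$.

If $h\prec Z^*$, then $h\prec Z$ with probability above $1/3$ under the random rule. If $h\in Z^*$ and $b^*(h)\notin\{0,i\}$, then $s(h)-s_i(h)\ge s(h)/2\ge1/3$. So on every path where $b^*$ gives a verdict outside $\{0,i\}$, the random rule does so with probability at least $1/3$. The second sum in (3) is the probability of such a verdict under $(k_i,g_{-i})$. Hence each sum in (3) is, for $(Z^*,b^*)$, at most three times its expectation under the random rule. The cost of $(Z^*,b^*)$ is at most $6\sqrt\delta$.

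*Step 4: The equilibrium.* Let $f$ follow $g$ until some $h\in Z^*$ is reached, and follow $g^{b^*(h)}$ from then on, where $g^0=g$. Let $Z_j$ be the set of histories with verdict $j$, also viewed as an event. Write $\mu_{g^j}(A\mid h)$ for the probability of $A$ when $g^j$ is played from $h$ on. Then $\mu_f(A)-\mu_g(A)$ equals
$$\sum_{j\ge1}\Big\{\sum_{h\in Z_j}\big(\mu_g(h)-\mu_{g^j}(h)\big)\mu_{g^j}(A\mid h)+\mu_{g^j}(A\cap Z_j)-\mu_g(A\cap Z_j)\Big\}.$$
The $j$th term is at most $2\delta_j$, so $\|\mu_f-\mu_g\|\le2\delta$.

Fix a deviation $k_i$. Given $h\in Z^*$ with $b^*(h)\in\{0,i\}$, its payoff from the first $T$ periods is the same against $f_{-i}$ as against $g^i_{-i}$, and lies in $[0,1]$. By (1), its $T$-period payoff against $f_{-i}$ therefore exceeds that against $g^i_{-i}$ by at most the cost (3). Later periods contribute at most $\delta$. Since $g_i$ is a best response to $g^i_{-i}$,
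$$U_i(k_i,f_{-i})\le U_i(g^i)+6\sqrt\delta+\delta\le U_i(f)+6\sqrt\delta+4\delta.$$
The gain is at most $7\sqrt\delta$ when $\delta\le1/16$. For larger $\delta$ that bound exceeds 1. *Q.E.D.*

PROOF OF THEOREM 1: By Lemma 1, Proposition 1 applies with $\delta=2n\eta$. The resulting $f$ is a $7\sqrt{2n\eta}$-Nash equilibrium, and $g$ plays $4\sqrt{n\eta}$-like $f$.

Now let $n=2$, assume without loss that $\eta<1/2$, and take $f=(g^2_1,g^1_2)$. Then $\mu_f(h)\mu_g(h)=\mu_{g^1}(h)\mu_{g^2}(h)$ for all $h$. For any probability measure $\nu$, the ratio $\nu(h)/\mu_g(h)$ converges along $\mu_g$-almost every path to the density of the absolutely continuous part of $\nu$. So this density for $\mu_f$ is the product of those for $\mu_{g^1}$ and $\mu_{g^2}$.

Let $Q$ be the intersection of the two events given by Definition 1, less a $\mu_g$-null set that carries the singular part of $\mu_f$. For $A\subseteq Q$,
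$$(1-\eta)^2\mu_f(A)\le\mu_g(A)\le(1+\eta)^2\mu_f(A).$$
Also $\mu_g(Q)>1-2\eta$, and hence $\mu_f(Q)>1-4\eta$. Thus $g$ plays $4\eta$-like $f$. Finally, every deviation satisfies $U_i(k_i,f_{-i})\le U_i(g^i)\le U_i(f)+2\eta+8\eta$. *Q.E.D.*

PROOF OF THEOREM 2: There are $m=n-1$ suspects, each with actions $C$ and $D$, and a judge whose payoff is constant. The judge can *wait*, *guard*, or *fine* one suspect. A suspect receives $(1+\lambda)/2$ if he plays $D$ while the judge waits, $\lambda/2$ if he is fined, and $1/2$ otherwise. Put
$$\kappa=\lambda(1-\lambda)/2,\qquad s=\min\{\sqrt{m\eta},1/8\},\qquad p=s/m.$$

Under $g$, the judge waits in period 1 and each suspect plays $D$ with probability $p$. Let $S$ be the set of suspects who play $D$ in period 1. Afterwards the suspects play $C$. The judge guards forever if $S$ is empty, and otherwise fines $\min S$ forever. The judge's belief is correct. Suspect $i$'s belief differs from $g$ only in that he expects to be the one fined whenever $i\in S$.

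Under this belief, playing $D$ in period 1 gains $\kappa$ at once and loses $\kappa$ later, and later actions do not matter. So $g_i$ is a best response. The measures $\mu_g$ and $\mu_{g^i}$ agree outside $E_i=\{i\in S,\ |S|\ge2\}$, an event of probability less than $s^2/m\le\eta$. Hence $g$ is a subjective $\eta$-equilibrium. Moreover,
$$U_i(g)\le\tfrac12+\kappa s^2/m\le\tfrac12+\kappa s/16,\qquad \mu_g(S\setminus\{i\}\ne\emptyset)\ge(m-1)p(1-s)\ge7s/16.$$

Suppose that $g$ plays $\varepsilon$-like an $\varepsilon$-Nash equilibrium $f$, so that $\|\mu_f-\mu_g\|\le2\varepsilon$. For a first-period action vector $a$, let $\varphi_i(a)$ be the expected discounted fraction of later periods in which $f$ fines $i$. Then $\sum_i\varphi_i(a)\le1$.

Let $i$ deviate by playing $D$ in period 1 and following $f_i$ afterwards. Let $\psi_i$ be the expectation of $1-\varphi_i$ under this deviation. The judge waits in period 1 with probability at least $1-2\varepsilon$, so the deviation pays at least $\frac12+\kappa\psi_i-\varepsilon$. It pays at most $U_i(f)+\varepsilon\le U_i(g)+3\varepsilon$. Therefore
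$$\kappa\psi_i\le4\varepsilon+\kappa s/16.\tag{4}$$

Let $p_i$ be the probability that $f_i$ begins with $D$. First-period actions are independent, so
$$\sum_ip_i\psi_i=E_f\sum_{i\in S}(1-\varphi_i)\ge E_f(|S|-1)^+\ge\frac12\sum_i\mu_f(E_i)\ge\frac12\sum_ip_i\Big(\frac{7s}{16}-2\varepsilon\Big).$$
If all $p_i$ vanish, closeness gives $2\varepsilon\ge7s/16$. Otherwise some $\psi_i\ge7s/32-\varepsilon$, and (4) applies. In both cases $\varepsilon\ge\kappa s/32$. It remains to note that $s\ge\frac18\min\{1,\sqrt{n\eta}\}$. *Q.E.D.*

## 5. EXACT EQUILIBRIUM AND THE FIRST $l$ PERIODS

DEFINITION 3: The vector $g$ *plays $(\varepsilon,l)$-like* $f$ if their distributions on $\Sigma^l$ are at distance less than $\varepsilon$. For a repeated game $G$, let $\eta_G(\varepsilon,l)$ be the supremum of those $\eta\le1$ for which every subjective $\eta$-equilibrium plays $(\varepsilon,l)$-like a Nash equilibrium of $G$.

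Theorem 2 of KL says that $\eta_G(\varepsilon,l)>0$.

Fix a universal machine whose programs are binary strings, whose outputs are nonnegative integers, and which simulates any other such machine at the cost of a fixed prefix. Let $B(x)$ be the largest output of a halting program of length at most $x$, or 0 if there is none. This version of Radó's (1962) function eventually exceeds every computable function.

THEOREM 3: (i) *For every game $G$ with rational payoffs and discount factors there is $C$ such that, for all $\varepsilon\le1/2$ and $l\ge1$,*
$$1/\eta_G(\varepsilon,l)\le B\big(2^{Cl}\log(1/\varepsilon)\big).$$
(ii) *For every $\lambda\in(0,1)$ there are a two-player game $G$ with common discount factor $\lambda$, and $c>0$, such that for all $\varepsilon\le c$ and $l\ge1/c$,*
$$1/\eta_G(\varepsilon,l)\ge B\big(2^{cl}\log(1/\varepsilon)\big).$$
*The payoffs of this game are rational if $\lambda$ is.*

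In the game of part (ii), $1/\eta_G$ has no computable bound in $l$ for a fixed $\varepsilon\le c$, nor in $1/\varepsilon$ for a fixed $l\ge1/c$. The game is specially constructed, and we make no claim about generic games.

PROOF OF PART (i): Let $N=|\Sigma|^l$ and $j=\lceil\log(1/\varepsilon)\rceil+1$. Consider the distributions $\nu$ on $\Sigma^l$ whose entries are multiples of $1/(2^jN)$. There are at most $2^{(j+3)N}$ of them. Say that a strategy vector is *near* $\nu$ if its distribution on $\Sigma^l$ is within $2^{-j-1}\le\varepsilon/4$ of $\nu$. By rounding, every vector is near some $\nu$.

For $T\ge l$, let $S(\nu,T)$ assert that there are $T$-period vectors $g,g^1,\dots,g^n$ such that $g$ is near $\nu$ and, for each $i$:

- $g^i_i=g_i$ is within $\lambda_i^T$ of optimal against $g^i_{-i}$ for the payoff from the first $T$ periods;
- the distributions of $g$ and $g^i$ on $\Sigma^T$ are within $1/T$.

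This is a first-order statement about real numbers, so it is decidable (Tarski (1951)). If it holds for all $T\ge l$, a pointwise limit along a subsequence gives a subjective equilibrium near $\nu$. Proposition 1 of KL states that every subjective equilibrium induces the same measure as some Nash equilibrium. So a Nash equilibrium is near $\nu$.

Otherwise let $T(\nu)$ be the first $T$ at which the statement fails. The number $2T(\nu)$ is computed from $l$, $j$, and the index of $\nu$, which together take $O(jN+l)$ bits. So for a suitable $C$, the number $b=B(2^{Cl}\log(1/\varepsilon))$ is positive and at least $2T(\nu)$ whenever $T(\nu)$ exists.

Let $g$ be a subjective $(1/b)$-equilibrium near $\nu$. If $T(\nu)$ existed, then by Lemma 1 the truncations of $g$ and its beliefs would witness $S(\nu,T(\nu))$. Hence some Nash equilibrium is near $\nu$, and $g$ plays $(\varepsilon,l)$-like it. *Q.E.D.*

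The rest of the paper proves part (ii). Only exact best responses are involved, so we allow arbitrary real stage payoffs and drop the factor $1-\lambda$ from $U_i$.

### 5A. FROM CIRCUITS TO GAMES

A *circuit* is a finite set of nodes, each with a finite list of instructions. An instruction is either a *fork*, with a real parameter $r$ and one or two successor nodes, or a *gate*, with real parameters $(r,r_1,r_2)$ and two successor nodes. Every circuit has two nodes $\bot$ and $\top$, whose only instruction is a fork with $r=0$ and the node itself as sole successor.

A *solution* is a tree in which each vertex carries a node, an instruction of that node, and a value $v$. The values are bounded. The children of a vertex carry the successor nodes, and their values $v_j$ satisfy the following conditions.

- At a fork, $v=r+\lambda v_j$ for each $j$.
- At a gate, put $A_j=r_j+\lambda v_j$. Either $A_1,A_2>0$ and $v=r+A_1A_2/(A_1+A_2)$, or the gate is *idle*, meaning that $A_1=0$, $v=r$, and the second child is absent.

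Boundedness forces $v=0$ at $\bot$ and $\top$. At a gate put $p_j=(v-r)/A_j$, or $(p_1,p_2)=(1,0)$ if it is idle. Then $p_1+p_2=1$. A solution is *$\Lambda$-regular* if $|v|\le\Lambda$ everywhere, and $0<A_1\le\Lambda$ and $1/\Lambda\le A_2\le\Lambda$ at every gate.

Fix a circuit, a root node $q_0$, a root value $v_0$, and an integer $\Lambda\ge\max\{1,|v_0|\}$. We build a stage game from them.

Give each instruction its own *block* of rows (actions of player 1) and columns (actions of player 2). A fork has one column and a row for each successor, and each cell has reward $r$. A gate has two rows and two columns. Its cell $(j,j)$ has reward $r+r_j$ and leads to successor $j$. Its cells $(1,2)$ and $(2,1)$ have reward $r$ and lead to $\bot$ and $\top$, respectively.

For mixed actions $\alpha,\beta$ on the rows and columns of a block, consider these bounds on a number $v$:
$$\begin{array}{ll}
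\text{every block:}&-\Lambda\le v\le\Lambda;\\
\text{fork:}&v\le-2\Lambda+6\Lambda^3\alpha_j\ \text{ for each row }j;\\
\text{gate:}&2\Lambda-6\Lambda^3\beta_1\le v\le-2\Lambda+6\Lambda^3\alpha_1,\quad r+\beta_2/\Lambda\le v\le r+\Lambda\alpha_2.
\end{array}\tag{5}$$
Repeating bounds if necessary, each block has three lower bounds $\varphi_k(\beta)$ and three upper bounds $\psi_k(\alpha)$, all affine.

Give the nodes offsets $K_q=0,K,2K,\dots$, with $\bot$ lowest and $\top$ highest. The large integer $K$ is chosen below. Put $H=1+\Lambda+\max_qK_q$. Besides the actions in blocks, each player has three *claims* and the actions *open*, *help*, and *harm*. Payoffs are given by the first applicable line.

1. If both open, the payoffs are $(-H-\lambda V_0,\,-H+\lambda V_0)$, where $V_0=K_{q_0}+v_0$.
2. If exactly one player opens, he gets $-L$ and the other gets $-(1-\lambda)H$.
3. If exactly one player helps, he gets $-2(1-\lambda)H$ and the other gets $(1-\lambda)H$.
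4. In a cell of a block of node $q$, with reward $\tilde r$ and leading to $q'$, we set $u_1=-u_2=K_q-\lambda K_{q'}+\tilde r$.
5. Claim $k$ against a column $b$ of a block of node $q$ gives player 1 the payoff $K_q+\varphi_k(b)+\lambda H$. Claim $k$ against a row $a$ of such a block gives player 2 the payoff $-K_q-\psi_k(a)+\lambda H$. In both cases $u_1+u_2=-1$.
6. Otherwise both get $-(1-\lambda)H$.

The integer $L$ satisfies $-L+\lambda\bar u/(1-\lambda)<-H$, where $\bar u>0$ is the largest stage payoff. Note that $u_1+u_2$ is zero in the cells of blocks and negative elsewhere. Harming forever guarantees a player at least $-H$ and holds his opponent to at most $-H$.

We identify a vertex of a solution with the history consisting of (open, open) followed by the cells that lead to it.

LEMMA 2: *Let $K$ be large enough, and let $f$ be a Nash equilibrium that begins with (open, open) with positive probability. Consider the positive-probability histories made of this pair followed by fork cells and diagonal gate cells. They are the vertices of a solution with root $(q_0,v_0)$. At each vertex $f$ plays within the block of the instruction, and at a gate player 2 uses $(p_1,p_2)$.*

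PROOF: Let $V_i(h)$ be the continuation payoff after a positive-probability history $h$. Every action used at $h$ yields $V_i(h)$. Since a player can take any action and then harm forever,
$$V_i(h)\ge u_i(a_i,f_{-i}(h))-\lambda H\quad\text{for all }a_i.\tag{6}$$

Opening in period 1 yields at least $-H$ on average, and less than $-H$ if the opponent does not open. So it yields at least $-H$ when both open. Hence $V_1\ge V_0$ and $V_2\ge-V_0$ after (open, open). Since $u_1+u_2\le0$, both are equalities, and only cells of blocks are played afterwards.

Thus at each positive-probability history $h$ that begins with (open, open), we have $V_2=-V_1$, and the mixed actions $\alpha,\beta$ lie in a single block. Let $q(h)$ be its node, and put $v(h)=V_1(h)-K_{q(h)}$. Applied to the claims, (6) gives (5). In particular, if $K>2\Lambda$ the root carries $(q_0,v_0)$.

For a cell $\sigma$ played with positive probability at $h$, with reward $r_\sigma$ and leading to $q_\sigma$, put
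$$M_\sigma=u_1(\sigma)+\lambda V_1(h\sigma)-K_{q(h)}=r_\sigma+\lambda v(h\sigma)+\lambda\big(K_{q(h\sigma)}-K_{q_\sigma}\big).$$
Below, "bounded" means bounded by a constant that depends only on the circuit and $\Lambda$. For large $K$, a bounded $M_\sigma$ forces $q(h\sigma)=q_\sigma$, and then $M_\sigma=r_\sigma+\lambda v(h\sigma)$.

At a fork, (5) gives every row positive probability. So each $M_\sigma$ equals $v$, and the fork condition holds. It follows that $v=0$ at $\bot$ and $\top$.

At a gate, write $w=v-r$ and $m_\sigma=M_\sigma-r$. By (5),
$$\alpha_1,\beta_1\ge1/(6\Lambda^2),\qquad\beta_2/\Lambda\le w\le\Lambda\alpha_2.$$
If $w=0$, then $\beta_2=0$ and $m_{11}=0$, and the gate is idle.

Suppose $w>0$, so that $\alpha_2>0$. Since $\top$ has the highest offset and value 0, we have $m_{21}\le0$. Row 2 yields $w>0$, so $\beta_2>0$ and all four cells are played. Since $\bot$ has the lowest offset, $m_{12}\ge0$. The indifference equations for row 1 and column 1 give
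$$\alpha_1\beta_2(w-m_{12})=\alpha_1\beta_1(m_{11}-w)=\alpha_2\beta_1(w-m_{21})>0.$$
So $0\le m_{12}<w$. Thus $m_{12}$ is bounded, and therefore zero. Next, $\beta_2\le\Lambda^2\alpha_2$ gives $w-m_{21}\le6\Lambda^4w$, so $m_{21}$ is also bounded, and therefore zero. Indifference now gives $m_{jj}=w/\alpha_j=w/\beta_j$ for $j=1,2$. These numbers are positive and bounded, so $m_{jj}=A_j$. The gate condition follows, with $\beta_j=p_j$. *Q.E.D.*

LEMMA 3: *Suppose a tree is a $\Lambda$-regular solution with root $(q_0,v_0)$, with one exception. For one child $h^*$ of a fork, the fork condition holds only after $v(h^*)$ is replaced by a number $v^*$, where $|v^*-v(h^*)|\le\Delta$ and $0<\Delta<1/2$. Then there is a subjective $2\Delta$-equilibrium $g$ that opens and follows the tree. It mixes uniformly at forks, and both players use $(p_1,p_2)$ at gates.*

PROOF: After an off-diagonal gate cell, let $g$ play the cell of $\bot$ or $\top$ forever. After a history of probability zero, both players harm forever. Assign continuation payoffs $(K_q+v,-K_q-v)$ to the nonempty positive-probability histories, and $(-H,-H)$ to all others.

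Ignore the exception for a moment. At a vertex, and at $\bot$ and $\top$, each action of the current block yields the assigned payoff. Regularity gives $p_1\ge1/(2\Lambda^2)$ and $p_2/\Lambda\le v-r\le\Lambda p_2$ at gates. So (5) holds, and no claim yields more. Every other action yields at most $-H$. At the empty history and at histories of probability zero, the prescribed action yields $-H$ and none yields more. The bounded assigned payoffs therefore satisfy the optimality equations.

To repair the exception, let player $i$ believe that at $h^*$ his opponent switches, with probability $\rho_i$, to helping forever or to harming forever. The direction is chosen according to whether $i$'s payoff at $h^*$ must rise or fall. The opponent's action at $h^*$ reveals any switch, and $g_i$ is optimal against an opponent who switches. So $g_i$ remains optimal at $h^*$, and its payoff there changes from $V_i$ to $(1-\rho_i)V_i\pm\rho_iH$. Since $|V_i|\le H-1$, some $\rho_i\le\Delta$ produces the payoff corresponding to $v^*$. The optimality equations now hold everywhere, so $g_i$ is a best response to this belief.

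Let $Q$ be the event that no switch occurs. Then $\mu_g(Q)=1$, and $(1-\Delta)\mu_g\le\mu_{g^i}\le\mu_g$ on $Q$. Hence $g$ plays $2\Delta$-like $g^i$. *Q.E.D.*

### 5B. THE MACHINE

For $d\ge1$ and $k\ge4$, a *table* $Z$ has a row $Z(a)\in\{1,2\}^k$ for each *address* $a\in\{1,2\}^d$. At most $2^{2^d}2^{k2^d/2}\le2^{3k2^d/4}$ tables agree with a given one in at least half of the rows. Greedy selection in lexicographic order, as in Gilbert (1952), therefore yields at least $2^{k2^d/4}$ tables, any two of which differ in more than half of the rows. Assign them in order to the programs $\pi$ of length at most $k2^d/4-1$, and write $Z_\pi$ for the table of $\pi$.

Our Turing machine has one tape, with cells $t=0,1,\dots$. A read-only track holds triples
$$(s_t,y_t,a_t)\in\{100,200,300\}\times\{10,20,30\}\times\{0,1,2\}.$$
We identify a triple with the integer $s_t-y_t-a_t$, which determines it. We use only inputs in which $a_t\ne0$ exactly for $1\le t\le d$, for some $d\ge1$, and we write $a=(a_1,\dots,a_d)$.

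Whenever the head is on a cell with $s_t=300$, the machine enters an endless loop. Subject to this, it acts as follows.

1. It finds $d$, and the first $k$ with $y_k=30$. It halts if $k<4$.
2. It reads the first $k2^d$ numbers $s_t/100$ as a table $Z$. It halts unless $(y_0,\dots,y_{k-1})=10Z(a)$.
3. It finds the program $\pi$ for which $Z_\pi$ agrees with $Z$ in at least three quarters of the rows. There is at most one, and the machine halts if there is none.
4. It runs $\pi$. If $\pi$ outputs $N$, it inspects cell $N$ and then halts.

Encode configurations in the usual way as words $x\in\{1,\dots,m\}^\infty$, where $m\ge300$ and the input letters keep their numbers. One step of the machine is a map $\Phi$ on words, in which $(\Phi x)_t$ depends only on $x_t$, its neighbors, and whether $t=0$. The first step marks cell 0 permanently and places the head there. A word *survives* if neither it nor any iterate contains a letter with the halting state. Thus an input survives exactly when the machine does not halt on it.

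### 5C. THE CIRCUIT

When $v>0$, call $X=1/v$ the *weight* of a vertex. We use four kinds of instruction. In the last two the second successor is $\bot$, and in the last $c>0$, $0<\gamma<1$, and $\theta=\lambda\gamma^2$.

| Name | Instruction | Effect on weights |
|---|---|---|
| copy | fork with $r=0$ | $X_j=\lambda X$ |
| split | gate $(0,0,0)$ | $X_1+X_2=\lambda X$ |
| subtract $a$ | gate $(0,0,\lambda/a)$ | $X_1=\lambda X-a$ |
| read $c$ with ratio $\theta$ | gate $\big(\frac{1-\lambda\gamma}{c},-\frac{\lambda(\gamma-\theta)}{c},\frac{\lambda\gamma}{c}\big)$ | $X=c+\theta X_1$ |

To check the last line, note that $A_1+A_2=\lambda(v_1+\theta/c)$. Hence
$$v=r+A_2-\frac{A_2^2}{A_1+A_2}=\frac{v_1}{cv_1+\theta},\qquad p_2=\frac{c}{\lambda\gamma}(v-r).\tag{7}$$
With $A_2=\lambda\gamma/c$, these formulas also hold when the gate is idle. The condition $A_1\ge0$ gives $0<X_1\le c/(\gamma-\theta)$. Conversely, every $X_1\in(0,c/\gamma]$ gives $A_1>0$.

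In all four instructions, a vertex with positive value passes positive values to its children other than $\bot$. Also, a vertex with a child of positive value has positive value. When $v>0$, a split has $p_j=X_j/(\lambda X)$, and a subtraction has $p_2=a/(\lambda X)$.

We need two ratios. Put $\gamma'=\lambda^2/(8m)$ and $\theta'=\lambda\gamma'^2$. Then let $\gamma$ be a power of $\lambda$, so that $\theta=\lambda\gamma^2=\lambda^J$ for an integer $J\ge3$. Choose it small enough that
$$\gamma\le\lambda^2/(4m),\qquad 2m\theta/(1-\theta)<\theta'.\tag{8}$$
Write $e(x)=\sum_{t\ge0}x_t\theta^t$. By (8), $e$ is one-to-one on $\{1,\dots,m\}^\infty$, with values at most $2m$.

Take a finite directed graph with an initial vertex and with edge labels in $[\lambda^2/2,m]$. Its *reader* has a node for each vertex. For each edge it has an instruction that reads the label with ratio $\theta$ and moves along the edge. By (7), (8), and the bounds on $X_1$, the weights of solutions from the initial node are exactly the numbers $e(c_0,c_1,\dots)$, for the label sequences of infinite paths. Each is attained without idle gates. The reader of a finite set of labels is the reader of the one-vertex graph with these loops.

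The circuit has the following named nodes. Intermediate steps use fresh nodes.

- **Start** has a split. Its first child has a one-child fork with $r=1/2$, leading to *top*. Its second child is the reader of the multiples of $\theta$ in $[1/2,2]$.
- **Top** has a copy whose children are *audit* and *address*.
- **Audit** can begin a chain of $J$ one-child copies that returns to *audit*. It also has the instructions of the reader of $\{100,200\}$, which lead into that reader.
- **Address** has two options. In a *branching round*, a two-child copy is followed, on branch $a\in\{1,2\}$, by $J-2$ one-child copies and a subtraction of $a$ that returns to *address*. In the *final round*, $J-1$ one-child copies are followed by a split. Its children are *machine* and the reader of $\{10,20,30\}$, in this order.
- **Machine** has a two-child copy. The first child is the reader of $\{\lambda,2\lambda,\dots,m\lambda\}$, and the second has a split. The first child of the split reads $\lambda^2/4$ with ratio $\theta'$ and returns to *machine*. Its second child is a reader whose label sequences are
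$$\lambda^2x_t-\theta'(\Phi x)_t-\tfrac{\lambda^2}{4}\mathbf 1_{\{t=0\}},\qquad t\ge0,$$
for the words $x$ with no halting letter. A finite graph that remembers two consecutive letters generates these sequences.

The root is *start*, with weight $3/\lambda$. We record four facts.

(A) *Every value $v\in(0,1/2]$ can be given to top.* Take $1/X_1=1/2+\lambda v$ and $X_2=3-X_1\in(1,2)$. Every number in $[1,2]$ has the form $c+\theta X'$, with $X'\in[1,2]$ and $c$ a multiple of $\theta$ in $[1/2,2]$. So the reader attains $X_2$.

(B) *The weights of solutions from audit are exactly $\theta^{-d'}e(s)$, with $d'\ge0$ and $s\in\{100,200\}^\infty$.* Each chain multiplies the weight by $\theta$. Since values are bounded, only finitely many chains can be used.

(C) *Suppose address has weight $X$, is followed by $d$ branching rounds along branches $a_d,\dots,a_1$, and then by a final round whose reader reads $y$. Then machine receives the weight*
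$$\theta^{d+1}X-\sum_{t=1}^da_t\theta^t-e(y).\tag{9}$$
Indeed, a branching round sends $X$ to $\theta X-a$, and the final round sends $X$ to $\theta X-e(y)$.

(D) *The weights of solutions from machine are exactly $e(x)$, for the surviving words $x$.* In such a solution, the first child of the copy forces the weight to be $e(x)$ for some word $x$. For the same reason, the next visit to *machine* has weight $e(x')$ for some word $x'$. The split then gives, for some $\tilde x$ with no halting letter,
$$\sum_{t\ge0}\big[\lambda^2(x_t-\tilde x_t)-\theta'(x'_t-(\Phi\tilde x)_t)\big]\theta^t=0.$$
Each bracket has absolute value at most $2m$, and at least $\theta'$ unless both differences vanish. By (8), a first nonzero bracket could not be cancelled by the later ones. So $x=\tilde x$ and $x'=\Phi x$, and by induction $x$ survives. Conversely, if $x$ survives, the weights $e(x),e(\Phi x),\dots$ define a solution. It has no idle gates, because $2m\le(\lambda^2/4)/\gamma'$.

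### 5D. PROOF OF THEOREM 3(ii)

*The subjective equilibrium.* Fix $d\ge1$, $k\ge4$, and a program $\pi$ of length at most $k2^d/4-1$ that halts with output $N$. Let $s$ list the entries of $100Z_\pi$, followed by 100's. Let $s^*$ be $s$ with letter $N$ replaced by 300. For each address $a$, let $y^a$ be $10Z_\pi(a)$, followed by 30's. On input $(s,y^a,a)$ the machine reaches cell $N$ before it halts. Therefore the input $(s^*,y^a,a)$ survives.

Build a tree as follows. By (A), choose the value at *top* so that *address* has weight $\theta^{-d-1}e(s^*)$. Use $d$ branching rounds on every branch, and let the final round at address $a$ read $y^a$. By (9), *machine* receives the weight $e(x)$ of the input $x=(s^*,y^a,a)$, so (D) completes that branch. At *audit*, use the solution with weight $\theta^{-d-1}e(s)$ given by (B). The only violated condition is the fork condition for this child of *top*. The error in value is at most
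$$|1/e(s)-1/e(s^*)|\le\theta^N/50.$$

In all these trees the weights have a common positive lower bound, and no gate is idle. Each $A_2$ is either a constant of the circuit or $\lambda$ divided by the weight of a reader, which lies in $[\lambda^2/2,2m]$. So one $\Lambda$ serves for all $d$, $k$, and $\pi$. Let $G$ be the game of Section 5A for this $\Lambda$. Its payoffs are rational if $\lambda$ is. Lemma 3 gives a subjective $(\theta^N/25)$-equilibrium $g$ of $G$.

Let $h_a$ be the vertex at which the reading of $y^a$ begins. It has length $(d+1)J+4$. Its probability under $g$ is the product of the following factors:

- at least $1/9$ at *start*, and $1/2$ at *top*;
- $2^{-d}$ from the two-child copies in the branching rounds;
- at least $\prod_{t\ge1}(1-\theta^t/25)^2\ge1/2$ from the subtractions, since $\lambda X\ge50\theta^{-t}$ when $a_t$ is subtracted;
- at least $(10/600)^2$ at the final split.

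Hence $\mu_g(h_a)\ge10^{-6}2^{-d}$.

*No Nash equilibrium plays like it.* Given $\varepsilon$ and $l$, take the largest $d$ with $(d+1)J+5\le l$ and the largest $k$ with $\theta^k>10^{11}\varepsilon$. For a sufficiently small $c>0$, the conditions $\varepsilon\le c$ and $l\ge1/c$ imply $d\ge1$, $k\ge4$, and
$$k2^d/4-1\ge2^{cl}\log(1/\varepsilon).\tag{10}$$

Suppose that $g$ plays $(\varepsilon,l)$-like a Nash equilibrium $f$. Then $f$ opens with positive probability, and Lemma 2 gives a solution. Moreover,
$$\sum_a\sum_{\sigma\in\Sigma}|\mu_f(h_a\sigma)-\mu_g(h_a\sigma)|\le2\varepsilon.$$
Call $a$ *good* if its inner sum is at most $8\varepsilon2^{-d}$. At least three quarters of the addresses are good.

Let $a$ be good. Its inner sum is at most $8\cdot10^6\varepsilon\,\mu_g(h_a)$. So $\mu_f(h_a)>0$, and the two conditional distributions of the next action pair are within $2\cdot10^7\varepsilon<1$ of each other. Thus $h_a$ is a vertex of the solution of $f$, is reached by the same instructions as under $g$, and carries the same read instruction.

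Let $y'$ be the word read from $h_a$ in this solution. The coefficient of $v$ in the formula (7) for $p_2$ exceeds 1 here, so $|1/e(y')-1/e(y^a)|\le2\cdot10^7\varepsilon$. Both weights are at most 60, so $|e(y')-e(y^a)|<\theta^k$. Two words in $\{10,20,30\}^\infty$ that first differ at $t$ have $e$-values at least $\theta^t$ apart. Hence $y'$ and $y^a$ agree in positions $0,\dots,k$.

The value at $h_a$ is positive, and hence so are the values at *top*, at *audit*, and at the sibling of $h_a$. By (B), both children of *top* have weight $\theta^{-d'}e(s')$, where $d'$ and $s'\in\{100,200\}^\infty$ do not depend on $a$. By (9) and (D),
$$\theta^{d+1-d'}e(s')-\sum_{t=1}^da_t\theta^t-e(y')=e(x)$$
for a surviving word $x$. By (8), the left side is negative if $d'<d+1$ and exceeds $2m$ if $d'>d+1$. So $d'=d+1$, and $x$ is the input $(s',y',a)$.

On this input the machine finds the same $d$ and $k$ as under $g$, and it never meets the letter 300. Since it does not halt, it passes the test in step 2. Thus the table $Z'$ read from $s'$ satisfies $Z'(a)=Z_\pi(a)$. This holds for every good $a$, so $Z'$ agrees with $Z_\pi$ in at least three quarters of the rows. But then, at any good address, the machine finds $\pi$ in step 3 and halts in step 4. This is a contradiction.

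It follows that $\eta_G(\varepsilon,l)\le\theta^N/25$, and so $1/\eta_G(\varepsilon,l)\ge N$. Choosing the program with the largest output and using (10) completes the proof. *Q.E.D.*

REMARK: In this example each belief is a mixture that puts probability at least $1-\eta$ on the opponent's true strategy. The lower bound in Theorem 3 therefore holds even if accuracy is required in this much stronger sense.
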